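\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,url}

\newcommand{\ea}{{\it et al.}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Ray}{\mathsf{Ray}}
\newcommand{\Lin}{\mathsf{Line}}
\newcommand{\Pin}{\mathsf{Pin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{What bad apples cost: Worst-case optimality gaps in robust range-based network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that localize themselves from corrupted ranges often minimize a Huber cost, convexified one term at a time. The optimality gap of this relaxation is at most $U$, half the total loss of the measured ranges. The bound looks crude, and one might expect a stronger relaxation to improve it. We show that, in the worst case over measurement graphs, no efficient method can. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method encloses the optimal cost in an interval of length $(1-\epsilon)U$, for any fixed $\epsilon>0$. This holds in the plane and in space, with three anchors, for every Huber radius $R$, and also for the $L_1$ loss. The cause is robustness itself: links in the linear part of the loss can encode linear constraints, whereas for the quadratic loss a semidefinite relaxation has gap below $0.215\,U$. With at most one anchor and ranges at most $D\ge R$, the Huber bound can be improved. We give a semidefinite certificate that saves a fraction $(\sqrt{\pi/2}-o(1))\sqrt{R/D}$ of $U$ in the plane, as $R/D\to0$. Assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, whose proof was recently announced, no polynomial-time method saves more than $(\sqrt2+o(1))\sqrt{R/D}$, and a second anchor removes the saving altogether.
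\end{abstract}

\begin{IEEEkeywords}
Robust estimation, Huber function, convex relaxations, optimality gap, hardness of approximation, network localization.
\end{IEEEkeywords}

\section{Introduction}
A convex relaxation gives a network an estimate of its positions, together with a lower bound that tells how much better the fit could have been. When some ranges are outliers, the fit is usually measured with a loss that grows only linearly. Such a loss limits the pull of a bad measurement. We show that it also limits how well any efficient method can certify the fit, and we quantify this limit.

\subsection{The problem}
A network has $n$ sensors with unknown positions $x_i\in\reals^p$, where $p\in\{2,3\}$, and some anchors with known positions. Each link $e\in\mathcal E$ joins two sensors, or a sensor and an anchor, and carries a measured range $d_e\ge0$. The graph is simple and otherwise arbitrary, and all data are rational. We write $\ell_e(x)$ for the length of link $e$ in the placement $x$. For a loss $h$, the localization cost is
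\begin{equation}\label{eq:g}
g(x)=\sum_{e\in\mathcal E}\tfrac12h\big(\ell_e(x)-d_e\big),\qquad g^\star=\min_xg(x).
\end{equation}

Soares and Gomes~\cite{SG16} replace each term of~\eqref{eq:g} by its convex envelope. The resulting optimality gap is at most
\begin{equation}\label{eq:U}
U=\sum_{e\in\mathcal E}\tfrac12h(d_e).
\end{equation}
We ask by what factor any polynomial-time method, centralized or distributed, can improve this guarantee.

\subsection{Related work}
Term-by-term convexification was developed for the quadratic loss by Soares \ea~\cite{SXG15}, and for the Huber loss~\cite{Huber} by Yousefi \ea~\cite{YCC14} and Soares and Gomes~\cite{SG16,STRONG}. The latter authors obtain the \textit{a priori} bound~\eqref{eq:U} from Udell and Boyd~\cite{UB16}, and add a bound that is available after solving the relaxation. In their one-dimensional experiment the Huber gap is about $37\%$ of $U$, and it is smaller than the gaps of the quadratic and $L_1$ losses. They conclude that~\eqref{eq:U} is loose and that the Huber relaxation is the tightest of the three. For the quadratic loss, stronger semidefinite relaxations appear in Biswas \ea~\cite{Biswas} and Simonetto and Leus~\cite{SL14}.

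Exact localization is NP-hard, as shown by Saxe~\cite{Saxe}. Cayton and Dasgupta~\cite{CD06} prove that exact minimization on the line is NP-hard for a family of costs that includes robust ones. Inapproximability is known for other objectives, such as worst-case distortion~\cite{MS10} and, in unbounded dimension, the number of violated distances~\cite{Disagree}. On the positive side, Demaine \ea~\cite{Demaine} and Bakshi \ea~\cite{Bakshi} approximate a quadratic cost when all pairs are measured, in time that grows with the spread of the ranges. Bartal \ea~\cite{BFN19} analyze a semidefinite relaxation followed by a random projection, with an error that vanishes as the target dimension grows. We know of no earlier result that rules out a Huber gap of, say, $U/2$, or that determines how the attainable gap depends on the Huber radius.

Our proofs borrow several tools. Encoding a two-prover game as norm maximization over a polytope goes back to Bellare and Rogaway~\cite{BR95} and Brieden~\cite{Brieden}. Random signs are used to detect a dominant coordinate in Bri\"et \ea~\cite{BRS17}, and adding lengths by drawing parallels is von Staudt's classical construction. Our anchor-free networks follow the hypercube reduction of Chawla \ea~\cite{CKKRS} for cut problems, and we analyze them with Talagrand's hypercontractive argument~\cite{Talagrand}.

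\subsection{Contributions}
Our results, summarized in Table~\ref{tab:summary}, are the following.
\begin{enumerate}
\item We show that links in the linear part of a robust loss act as direction constraints, and add nothing to $U$ (Section~\ref{sec:gadget}).
\item We deduce that, with three anchors, the bound $U$ cannot be improved by any constant factor in polynomial time unless $\mathrm P=\mathrm{NP}$. This holds for the $L_1$ loss and for every Huber radius (Section~\ref{sec:three}), and it fails for the quadratic loss (Section~\ref{sec:quad}).
\item For networks with at most one anchor and ranges at most $D\ge R$, we give a semidefinite certificate that improves the Huber bound by a fraction of order $\sqrt{R/D}$ (Section~\ref{sec:sdp}).
\item Assuming $\mathrm P\neq\mathrm{NP}$ and the Unique Games Conjecture, we prove that this order is optimal. As $R/D\to0$, the constant is optimal within a factor $1.13$. Under the same assumptions, no constant-factor improvement is possible with two anchors (Section~\ref{sec:ug}).
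\end{enumerate}

\begin{table}[t]
\caption{Best polynomial-time gap $\kappa^\star$, as a fraction of $U$. Lower bounds assume $\mathrm P\ne\mathrm{NP}$, and those marked $\dagger$ also use Assumption~\ref{as:ug}.}
\label{tab:summary}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Loss & At most one anchor & Two anchors & Three or more anchors\\\midrule
Huber & $1-\Theta(\sqrt{R/D})$ for $R\le D$ ${}^\dagger$ & $1^\dagger$ & $1$\\
Absolute value & $1^\dagger$ & $1^\dagger$ & $1$\\
Quadratic & $<0.215$ & $<0.215$ & $<0.215$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discrepancy measures and optimality gap}
We consider the quadratic loss $t^2$, the absolute value $|t|$, and the Huber loss with a rational radius $R>0$, common to all links:
\[
h_R(t)=\begin{cases}t^2&\text{if }|t|\le R,\\ 2R|t|-R^2&\text{if }|t|\ge R.\end{cases}
\]
The convex underestimator of~\cite{SG16} is $f(x)=\sum_e\frac12h(\max\{0,\ell_e(x)-d_e\})$. Since $0\le g-f\le U$ everywhere, any minimizer $\hat x$ of $f$ satisfies
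\begin{equation}\label{eq:chain}
f(\hat x)\le g^\star\le g(\hat x)\le f(\hat x)+U.
\end{equation}
The next definition lets us compare~\eqref{eq:chain} with the guarantee of any other method.

\begin{definition}
Fix $p$, a loss, and a class of networks with $U>0$. A \emph{certificate of width $\kappa$} is a deterministic polynomial-time algorithm that returns, for each network in the class, a number $b$ with $b\le g^\star\le b+\kappa U$. We denote by $\kappa^\star$ the infimum of the attainable widths.
\end{definition}

Minimizing $f$ to accuracy $\epsilon U$ shows that $\kappa^\star\le1$. Any tractable underestimator with gap at most $\kappa U$ gives $\kappa^\star\le\kappa$. So does any polynomial-time method, convex or not, that always finds a placement of cost at most $g^\star+\kappa U$. Hence a lower bound on $\kappa^\star$ applies to all of these, and to the worst case of any \textit{a posteriori} bound.

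\section{Networks with three anchors}

\subsection{Outliers as direction constraints}\label{sec:gadget}
A link of range zero adds nothing to $U$. Its cost is the convex function $H(y)=\frac12h(\|y\|)$ of the difference $y$ between its ends. Once stretched beyond $R$, it pulls with a force that does not depend on its length. If other links balance that force, then changing its length is free, but turning it is not.

To state this for both robust losses, put $\beta=R$ for the Huber loss, and put $\beta=\frac12$, $R=0$ for the absolute value. For a unit vector $\theta$, define
\[
B_\theta(y)=H(y)-\beta\langle\theta,y\rangle+\tfrac12R^2 .
\]
We use the directions and weights
\[
\theta_1=(1,0),\qquad\theta_2=(0,1),\qquad\theta_3=-\tfrac15(3,4),\qquad(m_1,m_2,m_3)=(3,4,5),
\]
with a zero third coordinate if $p=3$. They satisfy $\sum_km_k\theta_k=0$. The anchors are $a_k=\Lambda\theta_k$, for a large $\Lambda$. For now we let links carry weights that multiply their terms in $g$ and $U$. Lemma~\ref{lem:weights} will remove the weights.

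\begin{proposition}\label{prop:gadget}
For the Huber and absolute value losses, the following hold.
\begin{enumerate}
\item $B_\theta(y)\ge0$, with equality exactly when $y=\lambda\theta$ for some $\lambda\ge R$.
\item For each fixed $y$, $B_\theta(\Lambda\theta-y)\to0$ as $\Lambda\to\infty$.
\item $B_\theta(y)+H(y)\ge R^2/4$, with equality exactly when $y=R\theta/2$.
\item Join sensor $j$ to sensor $i$ and to $a_k$ with weight $m_k$, and join $i$ to $a_l$ with weight $m_l$ for both $l\ne k$, all with range zero. These four links cost
\begin{equation}\label{eq:ray}
12\beta\Lambda-\tfrac12(12+m_k)R^2+m_kB_{\theta_k}(x_j-x_i)
+\Big[m_kB_{\theta_k}(a_k-x_j)+\sum_{l\ne k}m_lB_{\theta_l}(a_l-x_i)\Big].
\end{equation}
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:gadget}. The bracket in~\eqref{eq:ray} is nonnegative and vanishes as the anchors recede. What remains is a constant plus a penalty for violating the constraint $x_j-x_i\in\{\lambda\theta_k:\lambda\ge R\}$.

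\subsection{Lower bound}\label{sec:three}
Constraints in three directions suffice to add and compare numbers. We use them to confine the sensors to a polytope whose integral points are the solutions of a hard labeling problem. The links of positive range then test whether a point of the polytope is integral.

\begin{theorem}[The \textit{a priori} bound is optimal]\label{th:three}
Fix $p\in\{2,3\}$, a rational $D>0$, and $\epsilon\in(0,\frac12)$. Let $h$ be the absolute value or any fixed Huber loss. Given a rational $c$ and a network with three anchors and all ranges in $\{0,D\}$, it is NP-hard to distinguish
\[
g^\star\le c+\epsilon U\qquad\text{from}\qquad g^\star\ge c+(1-\epsilon)U.
\]
Hence $\kappa^\star=1$ on these networks, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. No relation between $R$ and $D$ is required, so the result holds even if every range is far smaller than the Huber radius.

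\subsection{Comparison with the quadratic loss}\label{sec:quad}
The quadratic loss has no linear part, and Theorem~\ref{th:three} does not extend to it. Let $\gamma_p=(\expect\|Z\|)^2/p$, where $Z$ is a standard Gaussian vector in $\reals^p$. Thus
\[
\gamma_2=\pi/4,\qquad\gamma_3=8/(3\pi).
\]
Let $g^{\mathrm{lift}}$ be the minimum of~\eqref{eq:g} when the sensors may move in $\reals^p\times\reals^n$ and the anchors stay in $\reals^p\times\{0\}$. Squared lengths are affine in the Gram matrix of the sensors and the first $p$ coordinate vectors, and $(\sqrt s-d)^2$ is convex in $s$. For the quadratic loss, $g^{\mathrm{lift}}$ is therefore the value of a semidefinite program, of the type used in~\cite{Biswas,SL14}.

\begin{proposition}\label{prop:quad}
For the quadratic loss and any number of anchors, $g^{\mathrm{lift}}\le g^\star\le g^{\mathrm{lift}}+(1-\gamma_p)U$. Hence $\kappa^\star\le1-\gamma_p<0.215$.
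\end{proposition}
Without anchors this is the usual random projection argument~\cite{BFN19}, with the constant of the rank-constrained Grothendieck problem~\cite{BOV10}. Appendix~\ref{app:upper} shows that anchors do no harm. So, unless $\mathrm P=\mathrm{NP}$, the best width is $1$ for every finite Huber radius and drops below $0.215$ at $R=\infty$.

\section{Networks with fewer anchors}

\subsection{A semidefinite certificate}\label{sec:sdp}
The links of Proposition~\ref{prop:gadget} are kept stretched by the anchors. A single anchor cannot do this, since it only fixes a translation. We may therefore treat it as one more sensor without changing $g^\star$. Put $w_e=\min\{1,R/d_e\}$, with $w_e=1$ if $d_e=0$, and define
\[
q(y)=\sum_{e\in\mathcal E}w_e\Big(d_e\ell_e(y)-\tfrac12\ell_e(y)^2\Big),\qquad Q=\max_{y_1,\dots,y_n\in\reals^n}q(y).
\]
The function $q$ is concave in the Gram matrix of $y$, so $Q$ can be computed to any prescribed accuracy by semidefinite programming. This one number bounds the Huber optimum from both sides.

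\begin{theorem}\label{th:sdp}
Let $h=h_R$. Consider a network with at most one anchor and all ranges at most $D$, where $\rho=R/D\le1$. Then
\[
\eta U-\gamma_pQ\le g^\star\le U-\gamma_pQ,\qquad\text{where}\quad
\eta=\frac{\sqrt{2\gamma_p}-\rho^{1/6}}{1+5\rho^{1/6}}\,\sqrt\rho\ \ge\ \frac{\sqrt\rho}{24}.
\]
Hence $\kappa^\star\le1-\eta$ on these networks. Moreover, a Gaussian projection of a maximizer of $q$ is a placement with expected cost at most $g^\star+(1-\eta)U$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bounds}\label{sec:ug}
A \emph{game} with alphabet $[N]=\{1,\dots,N\}$ is a list of constraints $(u,v,\pi)$. Here $u$ and $v$ are vertices on opposite sides of a bipartite graph, and $\pi:[N]\to[N]$. A labeling of the vertices satisfies the constraint if $\pi$ maps the label of $u$ to the label of $v$. The \emph{value} of the game is the largest fraction of constraints that one labeling satisfies. The game is \emph{unique} if every $\pi$ is a bijection.

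\begin{assumption}[Unique games]\label{as:ug}
For all $\zeta,\nu\in(0,\frac12)$ there is an $N$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\nu$.
\end{assumption}
This is Khot's conjecture~\cite{Khot}. A proof was released as a preprint in September 2026~\cite{UGT}. We state it as an assumption to make clear that only the next two theorems depend on it.

\begin{theorem}\label{th:free}
Let Assumption~\ref{as:ug} hold. Fix $p\in\{2,3\}$, $h=h_R$, a rational $D$ with $\rho=R/D\le1$, a rational $\delta>0$, and $\epsilon>0$. For networks without anchors and with all ranges in $\{0,D\}$, it is NP-hard to distinguish
\[
g^\star\le(\delta+\epsilon)U\qquad\text{from}\qquad g^\star\ge\Big(1-\frac{\rho}{(2-\rho)\delta}-\epsilon\Big)U,
\]
whenever these cases are disjoint. Hence $\kappa^\star\ge1-2\sqrt{\rho/(2-\rho)}$, unless $\mathrm P=\mathrm{NP}$.
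\end{theorem}

Suppose that Assumption~\ref{as:ug} holds and $\mathrm P\ne\mathrm{NP}$. For networks with at most one anchor, Theorems~\ref{th:sdp} and~\ref{th:free} then give, as $R/D\to0$,
\begin{equation}\label{eq:sharp}
\big(\sqrt{2\gamma_p}-o(1)\big)\sqrt{R/D}\ \le\ 1-\kappa^\star\ \le\ \big(\sqrt2+o(1)\big)\sqrt{R/D}.
\end{equation}
The constants differ by a factor below $1.13$ in the plane and below $1.09$ in space. The next theorem completes Table~\ref{tab:summary}.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:ug} hold. The conclusions of Theorem~\ref{th:three} also hold for every Huber loss with two anchors, and for the absolute value with no anchors and $c=0$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:lower}.

\section{Discussion and conclusions}
Unless $\mathrm P=\mathrm{NP}$, the simple, distributed relaxation of~\cite{SG16} already has the best worst-case gap, relative to $U$, of any polynomial-time method for the robust problem with three anchors. The ranking of the losses, however, differs from the one observed in that paper's experiment. The quadratic bound can be improved by a factor greater than four, and the robust bounds cannot be improved by any constant factor. With at most one anchor, \eqref{eq:sharp} shows how the possible improvement shrinks as the Huber radius decreases.

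These are worst-case statements about the optimal cost. They do not bound the position error under a given noise model, and our graphs are not unit-disk graphs. The networks of Theorem~\ref{th:three} contain many outliers, and their constant $c$ is much larger than $U$. Theorem~\ref{th:free} has no such constant: when $R\ll D$, it is hard even to tell almost consistent ranges from ranges that are fitted almost optimally by placing all sensors at one point. The exact constant in~\eqref{eq:sharp} and the case of unit-disk graphs remain open.

\appendices

\section{Proof of Proposition~\ref{prop:gadget}}\label{app:gadget}
If $\|y\|\ge R$, then $B_\theta(y)=\beta(\|y\|-\langle\theta,y\rangle)$. If $\|y\|<R$, then $B_\theta(y)=\frac12\|y-R\theta\|^2$. These formulas give the first claim. They also give the second, because $\|\Lambda\theta-y\|-\Lambda\to-\langle\theta,y\rangle$.

For the Huber loss, $B_\theta+H$ is convex, and on the ball of radius $R$ it equals $\|y-R\theta/2\|^2+R^2/4$. For the absolute value, it vanishes at the origin and is at least $\|y\|/2$ elsewhere. This proves the third claim.

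Finally, write each of the four terms as $H(y)=B_\theta(y)+\beta\langle\theta,y\rangle-R^2/2$, with the direction shown in~\eqref{eq:ray}. The linear parts add up to $\beta\sum_{l=1}^3m_l\langle\theta_l,a_l-x_i\rangle=12\beta\Lambda$, and the weights add up to $12+m_k$. \hfill$\square$

\section{Proofs of Theorems~\ref{th:three}, \ref{th:free} and~\ref{th:two}}\label{app:lower}

\subsection{Definitions}
Dividing all lengths by $D$ multiplies $g$ and $U$ by the same factor and replaces $R$ by $R/D$. From now on we take $D=1$, and we write $\bar\ell=\min\{\ell,1\}$.

For both robust losses, $\sqrt h$ is nondecreasing and concave on $[0,\infty)$ and vanishes at $0$. It is therefore subadditive, and $h(1-\ell)\ge(1-\ell)^2h(1)$ for $\ell\in[0,1]$. Consequently
\begin{equation}\label{eq:unit}
h(\ell-1)\ge h(1)(1-2\bar\ell)\qquad\text{for all }\ell\ge0.
\end{equation}

We use three known results.
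\begin{itemize}
\item \emph{Label cover}~\cite{ALMSS,Raz}. For each $\nu>0$ there is an $N$ for which it is NP-hard to distinguish games of value $1$ from games of value at most $\nu$.
\item \emph{Gaussian kernel}~\cite{Schoenberg}. For finitely many points $y\in\reals^p$ and any $\tau>0$, the numbers $1-e^{-\tau\|y-y'\|^2}$ are the squared distances between points of a Euclidean space. The same holds for nonnegative mixtures over $\tau$.
\item \emph{Hypercontractivity}~\cite[Ch.~9]{ODonnell}. On $\{\pm1\}^N$ with the uniform measure, let $\mathsf T$ multiply the Fourier coefficients of degree $k$ by $3^{-k/2}$. Then $\|\mathsf TF\|_2\le\|F\|_{4/3}$. This extends to vector-valued $F$, because $\mathsf T$ is an averaging operator and so $\|\mathsf TF\|\le\mathsf T\|F\|$ pointwise.
\end{itemize}

A \emph{random vertex} of a game is a uniform endpoint of a uniform constraint. To a unique game we attach a \emph{cube network}. It has a sensor at position $x_u(z)$ for each vertex $u$ and each $z\in\{\pm1\}^N$. Let $z^i$ be $z$ with coordinate $i$ negated, and let $(z\circ\pi)_i=z_{\pi(i)}$. For uniform $z$, define the random lengths
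\[
\ell_{\mathrm a}=\|x_u(z)-x_u(-z)\|,\qquad
\ell_i=\|x_u(z)-x_u(z^i)\|,\qquad
\ell_{\mathrm c}=\|x_u(z\circ\pi)-x_v(z)\|.
\]
In the first two, $u$ is a random vertex. In the third, $(u,v,\pi)$ is a uniform constraint. The links, ranges and weights are specified by the cost
\begin{equation}\label{eq:cube}
2g(x)=\expect\,h(\ell_{\mathrm a}-1)+\delta\,\expect\sum_{i=1}^Nh(\ell_i)+W\,\expect\,h(\ell_{\mathrm c}),
\end{equation}
with parameters $\delta,W>0$. Here $U=\frac12h(1)$.

Suppose a labeling $u\mapsto i_u$ satisfies a fraction $1-\zeta$ of the constraints, and set $x_u(z)=\frac12z_{i_u}\theta_1$. Then $\ell_{\mathrm a}=1$. Exactly one $\ell_i$ equals $1$ and the others vanish. Also $\ell_{\mathrm c}\in\{0,1\}$, with $\ell_{\mathrm c}=0$ on satisfied constraints. Therefore
\begin{equation}\label{eq:yes}
g^\star\le(\delta+W\zeta)U.
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}[Removing weights]\label{lem:weights}
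Consider a network with $m$ unweighted links, possibly parallel, and optimal cost $g^\star$. For each integer $T\ge2m$ one can build, in time polynomial in $T$ and the input, a simple network with the same anchors and the same $U$, and no new range other than zero, whose optimal cost $g_T^\star$ satisfies
\[
g_T^\star\le g^\star\le\big(1+\sqrt{8/T}\big)^2g_T^\star .
\]
\end{lemma}
\begin{proof}
Replace each sensor by $T$ copies, joined in pairs by links of range zero. Attach each sensor end of each original link to a different copy. Placing all copies of a sensor together shows that $g_T^\star\le g^\star$.

Conversely, take an optimal placement $y$ of the copies. For each sensor $i$, choose the copy $t$ that minimizes $\sum_sH(y_{i,s}-y_{i,t})$, and put $x_i=y_{i,t}$. By averaging over $t$, this sum is at most $2/T$ times the cost of the links among the copies of $i$. Hence $\sum_{i,s}H(y_{i,s}-x_i)\le2g_T^\star/T$. The length of an original link changes by at most the sum of the displacements of its ends, and each copy serves at most one such link. Subadditivity of $\sqrt h$ and Minkowski's inequality give $\sqrt{g(x)}\le\sqrt{g_T^\star}+2\sqrt{2g_T^\star/T}$.
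\end{proof}

In each reduction below, all parameters are rational constants that do not depend on the size of the game. The weights have a common denominator proportional to the number of constraints, and their sum is bounded. Clearing the denominator thus gives polynomially many parallel links. Also $g^\star\le g(0)=O(U)$. So Lemma~\ref{lem:weights}, with a polynomial $T$, changes $g^\star/U$ by as small a constant as we wish, and it suffices to construct weighted networks.

\begin{lemma}[Penalty]\label{lem:penalty}
Let $\Theta$ and $V$ be continuous functions on a Euclidean space. Suppose that $\Theta$ is coercive, that $V\ge0$, and that $\Theta\ge0$ wherever $V=0$. Then, for each $\epsilon>0$ and all large $W$, we have $\Theta+WV\ge-\epsilon$ everywhere.
\end{lemma}
\begin{proof}
The set $\{\Theta\le-\epsilon\}$ is compact. On it, $\Theta$ is bounded and $V$ is bounded away from zero.
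\end{proof}

The last lemma says that, if the game has small value, the long edges of the cubes do not help to separate antipodal sensors.

\begin{lemma}\label{lem:cube}
For all $r,\epsilon\in(0,1]$ and $C>0$ there are $\xi,\nu>0$, independent of $N$, with the following property. If a unique game has value at most $\nu$, and a placement satisfies $\expect\sum_i\bar\ell_i^{\,2}\le C$ and $\expect\,\bar\ell_{\mathrm c}^{\,2}\le\xi$, then
\[
\expect\,\bar\ell_{\mathrm a}\le\sqrt A+\epsilon,\qquad\text{where}\quad A=\expect\sum_i\ell_i^2\,\mathbf 1[\ell_i\le r].
\]
\end{lemma}
\begin{proof}
Put $K=2/\epsilon$ and $\lambda(\ell)^2=K(1-e^{-\ell^2/K})$. Using the Gaussian kernel, map each position $x_u(z)$ to a vector $F_u(z)$ so that every distance $\ell$ becomes $\lambda(\ell)$. We have
\begin{equation}\label{eq:lambda}
(1-1/K)\,\bar\ell^{\,2}\le\lambda(\ell)^2\le\min\{\ell^2,K\bar\ell^{\,2}\},
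\end{equation}
and in particular $\bar\ell\le\lambda(\ell)+\epsilon/2$. Define
\[
\Delta_iF_u(z)=F_u(z)-F_u(z^i),\qquad J_u(i)=\|\Delta_iF_u\|_2,\qquad\Sigma_u=\sum_iJ_u(i)^2 .
\]
Then $\expect\,\Sigma_u\le KC$. Choose a large integer $k$, and then a small $\tau>0$, so that
\[
\tau+\sqrt{\phi KC}\le\epsilon/2,\qquad\text{where}\quad\phi=3^k\sqrt2\,\tau/r+1/k .
\]
Set $\xi=\tau^3/(64K)$, $L=32KC/\tau^3$ and $\nu=\tau/(2L^2)$. Call a vertex $u$ \emph{marked} if $\max_iJ_u(i)\ge\tau$.

We first show that a random vertex is marked with probability at most $\tau$. Otherwise, more than a fraction $\tau$ of the constraints have a marked endpoint. By Markov's inequality, each of the conditions
\[
\Sigma_u+\Sigma_v\le8KC/\tau,\qquad\|F_u(\,\cdot\circ\pi)-F_v\|_2\le\tau/4
\]
fails for at most a fraction $\tau/4$ of the constraints. So more than a fraction $\tau/2$ have a marked endpoint and satisfy both conditions. For such a constraint, $|J_u(i)-J_v(\pi(i))|\le\tau/2$ for all $i$. Hence the lists $\{i:J_u(i)\ge\tau/2\}$ and $\{i:J_v(i)\ge\tau/2\}$ contain a pair of labels that satisfies it, and each list has at most $L$ elements. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. In expectation this satisfies more than a fraction $\nu$ of the constraints, a contradiction.

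Now fix an unmarked $u$, and let $A_u$ be the value of $A$ conditional on $u$. Let $\mathsf S$ be the operator that removes the constant Fourier coefficient and multiplies those of degree $j\ge1$ by $j^{-1/2}$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\expect_z\|F_u(z)-F_u(-z)\|^2\le4\sum_{S\ne\emptyset}\|\widehat F_u(S)\|^2=\sum_i\|\mathsf S\Delta_iF_u\|_2^2 .
\end{equation}
Write $\Delta_iF_u=\Delta_i^{\le}+\Delta_i^{>}$, where the two parts are supported on $\{\ell_i\le r\}$ and $\{\ell_i>r\}$. Since $\mathsf S$ is a contraction, \eqref{eq:lambda} gives $\sum_i\|\mathsf S\Delta_i^{\le}\|_2^2\le A_u$.

Where $\ell_i>r$ we have $\|\Delta_iF_u\|^2\ge r^2/2$. Since $J_u(i)<\tau$, this event has probability at most $2\tau^2/r^2$. Hypercontractivity and H\"older's inequality yield
\[
\|\mathsf T\Delta_i^{>}\|_2^2\le\|\Delta_i^{>}\|_{4/3}^2\le(\sqrt2\,\tau/r)\,\|\Delta_i^{>}\|_2^2 .
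\]
Treating the degrees up to $k$ and above $k$ separately, we get
\[
\|\mathsf S\Delta_i^{>}\|_2^2\le3^k\|\mathsf T\Delta_i^{>}\|_2^2+\tfrac1k\|\Delta_i^{>}\|_2^2\le\phi\,J_u(i)^2 .
\]
By~\eqref{eq:parseval} and the triangle inequality, $\expect_z\lambda(\ell_{\mathrm a})\le\sqrt{A_u}+\sqrt{\phi\Sigma_u}$. For marked vertices we use $\bar\ell_{\mathrm a}\le1$. Averaging over $u$ with Jensen's inequality gives
\[
\expect\,\bar\ell_{\mathrm a}\le\tau+\epsilon/2+\sqrt A+\sqrt{\phi KC}\le\sqrt A+\epsilon .\qedhere
\]
\end{proof}

\subsection{Theorems}
In each proof $\epsilon\in(0,1)$ is rational, and we obtain the claim with a fixed multiple of $\epsilon$ in place of $\epsilon$. The bounds on $\kappa^\star$ follow because an interval shorter than the distance between the two cases tells them apart.

\begin{proof}[Proof of Theorem~\ref{th:three}]
We reduce from label cover with $\nu=\epsilon^4$.

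\emph{Gadgets.} We use three kinds, all made of links of range zero.
\begin{itemize}
\item $\Ray_k(i,j)$ consists of the four links in Proposition~\ref{prop:gadget}. Its \emph{violation} is $m_kB_{\theta_k}(x_j-x_i)$.
\item $\Pin(i,j)$ is $\Ray_1(i,j)$ with an extra link of weight $m_1$ between $i$ and $j$. Its violation is $m_1(B_{\theta_1}+H-R^2/4)(x_j-x_i)$, which vanishes exactly when $x_j-x_i=R\theta_1/2$.
\item $\Lin_k(i,j)$ consists of a new sensor $t$, together with $\Ray_k(i,t)$ and $\Ray_k(j,t)$. Sensor $t$ can be placed with no violation exactly when $x_j-x_i$ is a real multiple of $\theta_k$.
\end{itemize}

\emph{Network.} For each vertex $u$ and each $S\subseteq[N]$ there is a shared sensor $P_{u,S}$. We identify all the $P_{u,\emptyset}$ with one sensor $O$, and all the $P_{u,[N]}$ with one sensor $I$. Each constraint $(u,v,\pi)$ has a \emph{block}. It contains the shared sensors of $u$ and $v$, some private sensors, and the following gadgets, with their weights multiplied by $W$.
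\begin{enumerate}
\item With private sensors $O'$ and $O''$, add $\Pin(O'',O')$, $\Pin(O',O)$, and $\Ray_1(O'',P)$ for every shared sensor $P$ of the block.
\item For $w\in\{u,v\}$ and disjoint nonempty sets $S,S'$, take private sensors $Y,Z$ and add
\[
\Lin_2(O,Y),\quad\Lin_3(P_{w,S'},Y),\quad\Lin_1(Y,Z),\quad\Lin_2(P_{w,S},Z),\quad\Lin_3(P_{w,S\cup S'},Z).
\]
\item For each $b\in[N]$, add $\Lin_2(P_{v,\{b\}},P_{u,\pi^{-1}(b)})$.
\end{enumerate}
The block also has three kinds of plain links. For each $S\subseteq[N]$, a \emph{test link} of range $1$ and weight $2^{-N}$ joins $P_{u,S}$ to $P_{u,[N]\setminus S}$. A \emph{scale link} of range zero and weight $\epsilon$ joins $O$ to $I$. \emph{Tethers} of range zero and weight $\omega$ join $O$ to all other sensors of the block.

The cost of the network is the average of the block costs, so $U=\frac12h(1)$. By~\eqref{eq:ray}, a block costs
\begin{equation}\label{eq:block}
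c+G(x)+WV(x)+WE_\Lambda(x).
\end{equation}
Here $c$ is a rational constant, the same for all blocks. The term $G$ is the cost of the plain links, $V\ge0$ is the total violation, and $E_\Lambda\ge0$ is the sum of the brackets in~\eqref{eq:ray}. The functions $G$ and $V$ are translation invariant and do not depend on $W$ or $\Lambda$. There are finitely many types of block, one for each $\pi$. We will choose $\omega$, $W$ and $\Lambda$, in that order.

\emph{Placements with $V=0$.} Translate so that $x_O=0$. The first group of gadgets forces $x_{O''}=-R\theta_1$, and puts $P_{w,S}$ at $\mu_w(S)\theta_1$ for some $\mu_w(S)\ge0$. In the second group, the first four gadgets force
\[
x_Y=-\tfrac43\mu_w(S')\theta_2,\qquad x_Z=\mu_w(S)\theta_1-\tfrac43\mu_w(S')\theta_2 .
\]
The fifth then says that $\mu_w(S\cup S')=\mu_w(S)+\mu_w(S')$. The third group says that $\mu_v(\{b\})=\mu_u(\pi^{-1}(b))$. So $\mu_u$ is a nonnegative measure on $[N]$, and $\mu_v$ is its image under $\pi$. Conversely, every such pair of measures extends to a placement of the block with $V=0$.

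For each $\pi$ and each label $a$, fix one such placement with $x_O=0$ in which $\mu_u$ is the unit mass at $a$. Call these finitely many placements \emph{integral}. In each of them the test links cost nothing and the scale link costs $\epsilon U$. Choose $\omega>0$ so that the tethers cost at most $\epsilon U$ in all of them.

\emph{Games of small value.} Consider an arbitrary placement. For each vertex $w$, let $\hat\mu_w$ be the Euclidean projection of the vector
\[
\big(\epsilon\langle\theta_1,x_{P_{w,\{a\}}}-x_O\rangle\big)_{a\in[N]}
\]
onto the set $\{\mu\ge0:\sum_a\mu(a)\le1\}$. It depends continuously on the shared sensors, and on them only. For a block, put $\sigma=\sum_a\hat\mu_u(a)\hat\mu_v(\pi(a))\in[0,1]$. We claim that
\begin{equation}\label{eq:claim}
V=0\quad\Longrightarrow\quad G\ge U\big(1-2\sqrt\sigma/\epsilon\big).
\end{equation}

Let $M=\mu_u([N])=\mu_v([N])$. If $M>1/\epsilon$, then by convexity the scale link costs at least $\epsilon MU>U$. Otherwise $\hat\mu_u=\epsilon\mu_u$ and $\hat\mu_v=\epsilon\mu_v$. Since $\mu_v(\pi(a))\ge\mu_u(a)$, we get $\sigma\ge\epsilon^2\sum_a\mu_u(a)^2$. The length of a uniformly chosen test link is $|\sum_a\pm\mu_u(a)|$, with independent uniform signs. Its mean is at most $(\sum_a\mu_u(a)^2)^{1/2}\le\sqrt\sigma/\epsilon$. Now~\eqref{eq:unit} proves~\eqref{eq:claim}.

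The tethers make $G$ coercive on the block placements with $x_O=0$. By Lemma~\ref{lem:penalty} and translation invariance, we can choose $W$ so that, for every block and every placement,
\[
G+WV\ge U\big(1-2\sqrt\sigma/\epsilon-\epsilon\big).
\]
Label the vertices independently, giving $w$ the label $a$ with probability at least $\hat\mu_w(a)$. Each constraint is then satisfied with probability at least its $\sigma$. If the game has value at most $\epsilon^4$, the average of $\sigma$ is thus at most $\epsilon^4$, and that of $\sqrt\sigma$ is at most $\epsilon^2$. By~\eqref{eq:block}, $g^\star\ge c+(1-3\epsilon)U$ for every $\Lambda$.

\emph{Games of value one.} By Proposition~\ref{prop:gadget}, we can choose $\Lambda$ so that $WE_\Lambda\le\epsilon U$ at all integral placements. A labeling that satisfies every constraint selects an integral placement for each block, and these placements agree on the shared sensors. Hence $g^\star\le c+3\epsilon U$.
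\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Here $R=\rho\le1$ and $2U=h(1)=R(2-R)$. Take $\xi$ and $\nu$ from Lemma~\ref{lem:cube} with $r=R$ and $C=2/\delta$. Choose an integer $W\ge2/\xi$, and then $\zeta\le\epsilon/W$. We use the cube network~\eqref{eq:cube} of a unique game from Assumption~\ref{as:ug}. If the value is at least $1-\zeta$, then~\eqref{eq:yes} gives $g^\star\le(\delta+\epsilon)U$.

Suppose the value is at most $\nu$, and let $x$ be optimal. Then $2g(x)\le2g(0)=h(1)\le2R$. Since $\bar\ell^{\,2}\le h(\ell)/R$ for all $\ell\ge0$, the hypotheses of Lemma~\ref{lem:cube} hold. Moreover $\expect\sum_ih(\ell_i)\ge A$. Also $h(\ell-1)\ge h(1)-2R\bar\ell$, because $h$ is nonnegative and $2R$-Lipschitz. Therefore
\[
2g(x)\ge h(1)-2R\big(\sqrt A+\epsilon\big)+\delta A\ge h(1)-R^2/\delta-2R\epsilon .
\]
Dividing by $h(1)$ gives $g^\star/U\ge1-R/((2-R)\delta)-2\epsilon$. The bound on $\kappa^\star$ follows by letting $\delta$ approach $\sqrt{R/(2-R)}$ and $\epsilon$ approach zero.
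\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Take $\xi$ and $\nu$ from Lemma~\ref{lem:cube} with $C=2/\epsilon$ and $r=\epsilon^3/2$. Start from the cube network with $\delta=\epsilon$ and an integer $W\ge2/\xi$, and take $\zeta\le\epsilon/W$. We will arrange that every placement satisfies
\begin{equation}\label{eq:linear}
g(x)\ge c+\tfrac12\expect\,h(\ell_{\mathrm a}-1)+U\Big(\epsilon\,\expect\sum_i\bar\ell_i+W\,\expect\,\bar\ell_{\mathrm c}-\epsilon\Big),
\end{equation}
and that $g^\star\le c+3\epsilon U$ when the game has value at least $1-\zeta$. For the absolute value, both properties already hold with $c=0$, by~\eqref{eq:cube} and~\eqref{eq:yes}.

For the Huber loss we simulate a linear cost with two anchors $a_\pm=\pm\Lambda\theta_1$. A path $a_-,i,t,a_+$ of three links of range zero costs
\[
2R\Lambda-\tfrac32R^2+B_{\theta_1}(x_t-x_i)+\big[B_{\theta_1}(x_i-a_-)+B_{\theta_1}(a_+-x_t)\big].
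\]
The bracket is again nonnegative and tends to zero as $\Lambda\to\infty$. Replace each zero-range link $i\sim j$ of the cube network by a gadget with a new sensor $t$. It has two plain zero-range links $i\sim t$ and $j\sim t$ of weight one, and the paths $a_-,i,t,a_+$ and $a_-,j,t,a_+$ with weight $W'$.

Let $\ell=\|x_i-x_j\|$ and $V=B_{\theta_1}(x_t-x_i)+B_{\theta_1}(x_t-x_j)$. If $V=0$, then $x_t-x_i=\lambda\theta_1$ and $x_t-x_j=\lambda'\theta_1$ with $\lambda,\lambda'\ge R$. The two plain links then cost
\[
R(\lambda+\lambda')-R^2\ge R^2+R\ell,
\]
with equality when $\min\{\lambda,\lambda'\}=R$. Fix $\epsilon'>0$, and apply Lemma~\ref{lem:penalty}, with $x_i=0$, to
\[
\Theta=H(x_t-x_i)+H(x_t-x_j)-R^2-R\bar\ell .
\]
For large $W'$, the gadget always costs at least $c'+R(\bar\ell-\epsilon')$, where $c'=R^2+W'(4R\Lambda-3R^2)$. Now take $\Lambda$ large. If $x_i,x_j\in\{\pm\frac12\theta_1\}$, we can then place $t$ so that the gadget costs at most $c'+R(\ell+\epsilon')$.

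Multiply the weights of each gadget by $U/R$ times the weight of the link it replaces. The replaced links have total weight $\epsilon N+W$. With $\epsilon'=\epsilon/(\epsilon N+W)$ and $c=(\epsilon N+W)Uc'/R$, we obtain~\eqref{eq:linear}. The placement used for~\eqref{eq:yes} gives the required upper bound.

Finally, suppose the game has value at most $\nu$ and $g(x)\le c+U$. By~\eqref{eq:linear}, $\expect\sum_i\bar\ell_i\le2/\epsilon$ and $\expect\,\bar\ell_{\mathrm c}\le2/W$. So Lemma~\ref{lem:cube} applies, and $A\le r\,\expect\sum_i\bar\ell_i\le\epsilon^2$. Hence $\expect\,\bar\ell_{\mathrm a}\le2\epsilon$, and~\eqref{eq:unit} and~\eqref{eq:linear} give $g(x)\ge c+(1-5\epsilon)U$.
\end{proof}

\section{Proofs of Theorem~\ref{th:sdp} and Proposition~\ref{prop:quad}}\label{app:upper}
Write $\gamma=\gamma_p$. Let $\Gamma$ be a $p\times n$ matrix with independent centered Gaussian entries of variance $\gamma/p$. For every $y\in\reals^n$,
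\begin{equation}\label{eq:moments}
\expect\|\Gamma y\|=\gamma\|y\|,\qquad\expect\|\Gamma y\|^2=\gamma\|y\|^2 .
\end{equation}
Both proofs use the identity
\begin{equation}\label{eq:sqrt}
\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\tau v})\,\tau^{-3/2}\,d\tau,\qquad v\ge0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:sdp}]
We again take $D=1$, so that $R=\rho$.

\emph{Upper bound.} The function $v\mapsto h(\sqrt v)$ is concave, with slope $w_e$ at $v=d_e^2$. This gives the standard majorization of reweighted least squares,
\[
h(\ell-d_e)\le h(d_e)+w_e(\ell^2-2d_e\ell).
\]
Thus $g\le U-q$. Let $y$ maximize $q$, and put $x_i=\Gamma y_i$. By~\eqref{eq:moments}, $g^\star\le\expect\,g(x)\le U-\gamma Q$.

\emph{Lower bound.} Put $s=R^{1/6}\in[R,1]$ and
\[
\psi(\ell)=\sqrt{\ell^2+s^2}-s=\frac{\ell^2}{\sqrt{\ell^2+s^2}+s}.
\]
By~\eqref{eq:sqrt}, $\psi(\ell)$ is a nonnegative mixture of the functions $1-e^{-\tau\ell^2}$. So $\sqrt\psi$ maps Euclidean distances to Euclidean distances. In particular it is subadditive, by the triangle inequality for the images of three collinear points. It is also increasing, and
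\begin{equation}\label{eq:psi}
\frac{\bar\ell^{\,2}}{1+2s}\le\psi(\ell)\le\min\Big\{\frac{\ell^2}{2s},\ \frac{h(\ell)}{2R}\Big\}.
\end{equation}
The last bound holds because $\psi'(\ell)\le\min\{\ell/s,1\}\le h'(\ell)/(2R)$.

Let $x$ minimize $g$, and write $\ell_e=\ell_e(x)$. For $t>0$, choose points $y_i\in\reals^n$ with $\ell_e(y)^2=t^2(1+2s)\psi(\ell_e)$ for all $e$. By~\eqref{eq:psi}, $\ell_e(y)\ge t\bar\ell_e$. We also have
\[
2w_ed_e\bar\ell_e\ge h(d_e)-h(\ell_e-d_e).
\]
For $\ell_e\le1$ this follows from convexity, since $h'(d_e)=2w_ed_e$. For $\ell_e>1$ it follows from $h(d_e)\le2w_ed_e^2$ and $d_e\le1$. Summing over the links gives
\begin{equation}\label{eq:S1}
\sum_ew_ed_e\ell_e(y)\ge t(U-g^\star).
\end{equation}

Next, subadditivity, the Cauchy--Schwarz inequality and~\eqref{eq:psi} give
\[
\psi(\ell_e)\le(1+s)\Big(\frac{\psi(d_e)}s+\psi(|\ell_e-d_e|)\Big)\le(1+s)\Big(\frac{d_e^2}{2s^2}+\frac{h(\ell_e-d_e)}{2R}\Big).
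\]
We have $w_ed_e^2\le h(d_e)$, $w_e\le1$ and $(1+s)(1+2s)\le1+5s$. Hence
\begin{equation}\label{eq:S2}
\sum_ew_e\ell_e(y)^2\le t^2(1+5s)\Big(\frac U{s^2}+\frac{g^\star}R\Big).
\end{equation}
Take $t=\sqrt{2R/\gamma}/(1+5s)$. Combining~\eqref{eq:S1} and~\eqref{eq:S2},
\[
\gamma Q\ge\gamma q(y)\ge\frac{\sqrt{2\gamma R}-R/s^2}{1+5s}\,U-\frac{1+\sqrt{2\gamma R}}{1+5s}\,g^\star .
\]
Since $\sqrt R=s^3$, the first fraction equals $\eta$ and the second is at most one. Thus $g^\star\ge\eta U-\gamma Q$, and so $U-\gamma Q\le g^\star+(1-\eta)U$. Finally, $\sqrt{2\gamma}>5/4$ gives $\eta\ge\sqrt R/24$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Let $Z$ be a centered Gaussian vector in $\reals^p$ with covariance $(\gamma/p)$ times the identity. We first show that, for $a\in\reals^p$ and $b\ge0$,
\begin{equation}\label{eq:gauss}
\expect\|a+bZ\|\ge\sqrt{\|a\|^2+b^2}-(1-\gamma)b .
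\end{equation}
By homogeneity we may take $b=1$. Write the left side as $M(v)$, where $v=\|a\|^2$, and put $\alpha=2\gamma/p$. Apply~\eqref{eq:sqrt} to $\|a+Z\|^2$, and use
\[
\expect\,e^{-\tau\|a+Z\|^2}=(1+\alpha\tau)^{-p/2}e^{-v\tau/(1+\alpha\tau)}.
\]
Differentiating in $v$ and substituting $t=\tau/(1+\alpha\tau)$, we get
\[
M'(v)-\frac1{2\sqrt{1+v}}=\frac1{2\sqrt\pi}\int_0^\infty\Big[(1-\alpha t)_+^{(p-1)/2}-e^{-t}\Big]\,t^{-1/2}e^{-vt}\,dt .
\]

The integral vanishes at $v=0$. Indeed, its second term integrates to $\sqrt\pi$. Its first term integrates to $\pi/(2\sqrt\alpha)$ for $p=2$ and to $4/(3\sqrt\alpha)$ for $p=3$, and both equal $\sqrt\pi$. Moreover, the function $\frac{p-1}2\log(1-\alpha t)+t$ is concave and vanishes at $t=0$. So the bracket is nonnegative up to some $t_0$ and nonpositive afterwards. Replacing $e^{-vt}$ by $e^{-vt_0}$ cannot increase the integral, which is therefore nonnegative for all $v\ge0$. Since $M(0)=\gamma$, integration in $v$ proves~\eqref{eq:gauss}.

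Now take an optimal lifted placement $(x_i',y_i)\in\reals^p\times\reals^n$, and put $x_i=x_i'+\Gamma y_i$. This map leaves the anchors in place. Consider a link of range $d$. Let its lifted difference have first component $a$ and a second component of norm $b$, so that its lifted length is $\ell=\sqrt{\|a\|^2+b^2}$. After projection, the difference is distributed as $a+bZ$. By~\eqref{eq:moments} and~\eqref{eq:gauss},
\[
\expect\big(\|a+bZ\|-d\big)^2-(\ell-d)^2\le(1-\gamma)(2db-b^2)\le(1-\gamma)d^2 .
\]
Summing over the links gives $g^\star\le g^{\mathrm{lift}}+(1-\gamma)U$. The inequality $g^{\mathrm{lift}}\le g^\star$ holds because lifting enlarges the feasible set.
\end{proof}

\end{document}
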